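\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage{algorithm,algorithmic,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}
\floatstyle{ruled}
\newfloat{oracle}{htbp}{ora}
\floatname{oracle}{Oracle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\LPsep}{\operatorname{LPsep}_{P}}
\newcommand{\false}{\mathbf{false}}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\tr}{tr}

\title{Lazy Conditional Gradients beyond the Accelerated Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lazy conditional gradient algorithm of Braun, Pokutta, and Zink
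minimizes a smooth convex function to accuracy \(\varepsilon\) with
\(O(1/\varepsilon)\) gradients and as many calls to a weak separation
oracle. Acceleration reduces the number of gradients to
\(O(1/\sqrt{\varepsilon})\). We go below this number when the feasible
region lies close to subspaces of low dimension, without knowing these
subspaces, and we save oracle calls at the same time. If the
Kolmogorov widths of the region decay like \(k^{-s}\), our algorithm
uses \(O(\varepsilon^{-\min\{1/2,\,1/(2s+1)\}})\) gradients and
\(O(\varepsilon^{-1/(2s+1)})\) weak separation calls, in any
dimension. Each count is optimal for deterministic algorithms, however
large the budget for the other. For an arbitrary sequence of widths we
determine both complexities up to one logarithmic factor and show that
they are attained together.
\end{abstract}

\section{Introduction}

Conditional gradient algorithms \citep{FW,Jaggi} are designed for
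problems
\begin{equation}\label{eq:problem}
  f^{*}=\min_{x\in P}f(x)
\end{equation}
in which neither the convex function \(f\) nor the polytope \(P\) is
given explicitly. The function is accessed through its values and
gradients, and the polytope through linear optimization. Braun,
Pokutta, and Zink \citep{BPZ} showed that linear optimization can be
replaced by the much cheaper Oracle~\ref{ora:sep}.

\begin{oracle}
\caption{Weak separation \(\LPsep(c,x,\Phi,K)\) \citep{BPZ}}
\label{ora:sep}
\begin{algorithmic}
\REQUIRE \(c\in\R^{n}\), \(x\in P\), \(\Phi>0\), \(K\ge1\)
\ENSURE a vertex \(v\) of \(P\) with \(c(x-v)>\Phi/K\), or
\(\false\), which certifies \(\max_{w\in P}c(x-w)\le\Phi\)
\end{algorithmic}
\end{oracle}

Let \(f\) be \(L\)-smooth, let \(D\) be the diameter of \(P\), and let
\(\Phi_{0}\) bound the initial error. The main theorem of \citep{BPZ}
(Theorems~3.1 and~4.2 there) gives an \(\varepsilon\)-optimal point
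after
\begin{equation}\label{eq:BPZ}
  O\left(\frac{K^{2}LD^{2}}{\varepsilon}
  +K\log\frac{\Phi_{0}}{\varepsilon}\right)
\end{equation}
iterations, each with one gradient and one oracle call. Lan, Pokutta,
Zhou, and Zink \citep{LPZZ} brought the number of gradients down to
the accelerated rate \(O(\sqrt{LD^{2}/\varepsilon})\). No bound in
terms of \(L\), \(D\), and \(\varepsilon\) alone can be smaller.

However, a lazy algorithm keeps a cache of vertices, and the cache
tells it much more about \(P\) than a diameter. This suggests three
questions.
\begin{enumerate}
\item Can what is learned about the shape of \(P\) be used to beat the
  accelerated rate?
\item Does this require additional oracle calls?
\item How many gradients are unavoidable when \(P\) is known only
  through an oracle?
\end{enumerate}

We describe the shape of \(P\) by its Kolmogorov widths \(d_{k}\),
that is, by how well subspaces of dimension \(k\) approximate it. The
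\emph{effective dimension} at resolution \(\lambda>0\) is
\[
  m(\lambda)=1+\sum_{k\ge0}\ln^{+}\frac{d_{k}}{\lambda},
\]
where \(\ln^{+}=\max\{\ln,0\}\). Put
\begin{equation}\label{eq:GH}
  G(\varepsilon)=\inf_{\lambda>0}\left\{m(\lambda)
    +\sqrt{m(\lambda)\frac{L\lambda^{2}}{\varepsilon}}\right\},
  \qquad
  H(\varepsilon)=\inf_{\lambda>0}\left\{m(\lambda)
    +\frac{L\lambda^{2}}{\varepsilon}\right\}.
\end{equation}
Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main})
is that for \(f\) smooth on \(\R^{n}\), a single run of a lazy
algorithm solves \eqref{eq:problem} with
\[
  O\left(G(\varepsilon)+\log\frac{\Phi_{0}}{\varepsilon}\right)
  \text{ gradients and }
  O\left(KH(\varepsilon)+K\log\frac{\Phi_{0}}{\varepsilon}\right)
  \text{ weak separation calls.}
\]
Table~\ref{tab:rates} lists some special cases.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
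 & feasible region & gradients & weak separation calls\\
\midrule
\citep{BPZ} & any & \(K^{2}\chi\) & \(K^{2}\chi\)\\
\citep{LPZZ} & any & \(\chi^{1/2}\) & \(K^{2}\chi\)\\
this paper & any & \(\chi^{1/2}\) & \(K\chi\)\\
this paper & dimension \(n\) & \(n\log(2+\chi/n)\)
  & \(Kn\log(2+\chi/n)\)\\
this paper & \(d_{k}\le D(k+1)^{-s}\)
  & \(\chi^{\min\{1/2,\,1/(2s+1)\}}\) & \(K\chi^{1/(2s+1)}\)\\
lower bound & \(d_{k}\le D(k+1)^{-s}\)
  & \(\chi^{\min\{1/2,\,1/(2s+1)\}}\) & \(\chi^{1/(2s+1)}\)\\
\bottomrule
\end{tabular}
\caption{Orders of complexity, where \(\chi=LD^{2}/\varepsilon\ge1\).
Terms that depend on the initial gap are omitted.}
\label{tab:rates}
\end{table}

\subsection*{Related Work}

The algorithm of \citep{LPZZ} is a lazy form of conditional gradient
sliding \citep{LZ}; further lazy methods appear in
\citep{BCG,survey}. The order \(LD^{2}/\varepsilon\) of linear
optimization calls is optimal over all regions of diameter \(D\)
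\citep{Jaggi,Lan}. Faster rates are known for strongly convex
functions on well-conditioned polytopes \citep{LJ} and for strongly
convex regions \citep{T4}. We assume neither.

The closest recent work is that of Halbey, Welzel, and Pokutta
\citep{HWP}. In dimension \(n\) they use
\(O(n^{2}\log(1/\varepsilon))\) subgradients and exact linear
optimization calls, or alternatively \(O(n\log(n/\varepsilon))\)
subgradients and \(O(n^{2}\log n\log(n/\varepsilon))\) calls. Like
their second method, ours localizes a point and a direction separately
and reuses all vertices found. They allow nonsmooth functions, and
their second method evaluates \(f\) only on \(P\). For smooth
functions our bounds are linear in \(n\), and they remain informative
when \(n\) is unbounded.

Siegel and Xu \citep{SX} and Li and Siegel \citep{LS} obtained rates
for the orthogonal greedy algorithm in terms of the entropy of the
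dictionary. That algorithm minimizes a known quadratic over the linear
span of the chosen atoms, so feasibility and the cost of gradients play
no role there. Vijaykumar \citep{Vij} derived lower bounds for
Frank--Wolfe methods from metric entropy.

Several of our tools are borrowed. Lemma~\ref{lem:cut} is a penalized
version of the volume inequality behind the method of inscribed
ellipsoids of Tarasov, Khachiyan, and Erlikh \citep{TKE}. A Gaussian
relative entropy penalty on such ellipsoids is used in
confidence-weighted learning \citep{DCP}, and the resulting optimality
condition is a regularized form of Lewis's \citep{Lewis}. Counting
updates by the growth of a determinant is common in online learning
\citep{CCG}; compare also \citep[Lemma~2.1]{LS}. Our upper model of
\(f\) comes from smooth convex interpolation \citep{THG}. The momentum
step and the hard quadratic in Section~\ref{sec:lower} are Nesterov's
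\citep{Nesterov}, and resisting oracles go back to Nemirovski and Yudin
\citep{NY}.

\subsection*{Contribution}

\begin{enumerate}
\item \emph{Fewer gradients than acceleration.} The gradient bound
  \(G(\varepsilon)\) never exceeds the accelerated rate. It is smaller
  by a power of \(\varepsilon\) when the widths decay like \(k^{-s}\)
  with \(s>1/2\). The algorithm discovers the relevant directions of
  \(P\) through weak separation.
\item \emph{No trade-off between the oracles.} The same run needs only
  \(O(KH(\varepsilon))\) oracle calls, apart from the logarithmic
  term. This is never worse than \eqref{eq:BPZ}.
\item \emph{A variant for unknown widths.} With no information on the
  shape of \(P\), the term \(LD^{2}/\varepsilon\) in \eqref{eq:BPZ}
  can be replaced by \(H(\varepsilon)\), for gradients and oracle
  calls alike.
\item \emph{Lower bounds.} We prove a lower bound on the number of
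  gradients that holds for any finite budget of exact linear
  optimization calls. Together with the standard simplex bound, it
  shows that for fixed \(K\) both counts are optimal: up to constants
  for polynomial decay, and up to a logarithm for any widths.
\end{enumerate}

These are results on oracle complexity. The work between oracle calls
is much heavier than in \citep{BPZ}, and gradients may be evaluated
outside \(P\).

\subsection*{Outline}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:algorithm}
contains the algorithm and its analysis, and Section~\ref{sec:free}
treats unknown widths. The lower bounds are proved in
Section~\ref{sec:lower}, and Section~\ref{sec:final} discusses
limitations.

\section{Preliminaries}\label{sec:prelim}

We write \(cx\) for the inner product, \(\norm{\cdot}\) for the
Euclidean norm and the induced operator norm, and
\(\norm{w}_{Q}=\sqrt{w^{\top}Qw}\). The function
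\(f\colon\R^{n}\to\R\) is convex and \(L\)-smooth, so that
\[
  f(y)\le q_{x}(y):=f(x)+\nabla f(x)(y-x)+\frac L2\norm{y-x}^{2}
  \qquad\text{for all }x,y\in\R^{n}.
\]
A \emph{gradient call} at \(x\) returns \(f(x)\) and \(\nabla f(x)\).
We are given \(L\), a vertex \(x_{1}\) of \(P\), a target
\(\varepsilon>0\), and a number
\(\Phi_{0}\ge\max\{\varepsilon,f(x_{1})-f^{*}\}\). We abbreviate
\[
  r=\sqrt{\varepsilon/L},\qquad
  J=\lceil\log_{16}(\Phi_{0}/\varepsilon)\rceil .
\]

Numbers \(d_{0}\ge d_{1}\ge\dots\ge0\) are \emph{width bounds} for
\(P\) if for each \(k\), some affine subspace of dimension at most
\(k\) is within distance \(d_{k}\) of every point of \(P\). The least
width bounds are the (affine) Kolmogorov widths. The functions \(m\),
\(G\), and \(H\) may be formed from any width bounds.

We first remove the dependence on \(K\) by chaining oracle calls, in
the spirit of the augmentation procedure in \citep[Section~6]{BPZ}.

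\begin{lemma}\label{lem:sep}
There is a procedure \(\Sep(c,x,\Phi)\) that, for \(x\in P\) and
\(\Phi>0\), makes at most \(\lceil K\rceil\) weak separation calls. It
returns either a vertex \(v\) with \(c(x-v)\ge\Phi\), or \(\false\). In
the second case \(c(x-w)\le2\Phi\) for all \(w\in P\).
\end{lemma}
\begin{proof}
Start with \(v=x\), and replace \(v\) by \(\LPsep(c,v,\Phi,K)\) as long
as \(c(x-v)<\Phi\). Every replacement gains more than \(\Phi/K\). If the
oracle answers \(\false\), return \(\false\). Then
\(c(x-w)=c(x-v)+c(v-w)\le2\Phi\) for all \(w\in P\).
\end{proof}

\section{Lazy Conditional Gradient with Inscribed Ellipsoids}
\label{sec:algorithm}

\subsection{The algorithm}

The algorithm performs short \emph{rounds} of accelerated steps. Within
a round, a convex program over the cache selects the iterates and the
objectives sent to the oracle. Each round produces an affine lower
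bound for \(f\) on \(P\), which we call a \emph{cut}. A second convex
program, over the cuts, selects the point from which the momentum
sequence of the next round starts. Both programs inscribe an ellipsoid
in a polyhedron, and both judge its shape \(Q\succ0\), a matrix of order
\(n+1\), by
\[
  \rho(Q)=\tfrac12\bigl(\tr(\Pi Q)-n-\ln\det Q\bigr)-1,
  \qquad \Pi=\operatorname{diag}(1,\dots,1,0).
\]

\paragraph{The upper problem.}
Let \(X\) be the set of points at which gradient calls were made. Define
\[
  u^{*}(c)=\max_{x\in X}\Bigl\{cx-f(x)
    +\frac{\norm{c-\nabla f(x)}^{2}}{2L}\Bigr\},
  \qquad u(y)=\max_{c}\{cy-u^{*}(c)\}.
\]
The function \(u^{*}\) is \((1/L)\)-strongly convex, and it is the
maximum of the convex conjugates of the \(q_{x}\). Hence
\(f\le u\le q_{x}\) for \(x\in X\), and \(u\) can only decrease when
\(X\) grows. Given a cache \(V\) of vertices and \(\beta>0\), consider
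\begin{equation}\label{eq:upper}
  \Psi=\max_{c,\tau,Q}\Bigl\{\tau-\beta u^{*}(c)-\rho(Q)\Bigm|
  \beta cv-\tau\ge\norm{(\sqrt{\beta L}\,v,1)}_{Q}
  \text{ for all }v\in V\Bigr\}.
\end{equation}
From an optimal solution and its Lagrange multipliers \(\alpha_{v}\) we
obtain \(y=\sum_{v}\alpha_{v}v\) and \(\kappa=\beta cy-\tau\).

\paragraph{The lower problem.}
Let \(\mathcal A\) be the set of cuts, let \(W\supseteq P\) be a closed
halfspace or \(\R^{n}\), and let \(\Sigma\succ0\). The ellipsoid
\(Z=\{z\mid\norm{z-x_{1}}_{\Sigma^{-1}}\le1\}\) is the current guess for
the shape of \(P\); it need not contain \(P\). Given \(\zeta>0\),
consider
\begin{equation}\label{eq:lower}
  \min_{z\in W\cap Z,\ \varphi,\ Q}\Bigl\{\zeta\varphi+\rho(Q)\Bigm|
  \zeta(\varphi-a(z))\ge\norm{(5\zeta\Sigma^{1/2}\nabla a,1)}_{Q}
  \text{ for all }a\in\mathcal A\Bigr\}.
\end{equation}
From the Lagrange multipliers \(\pi_{a}\) we obtain the aggregate cut
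\(\bar a=\sum_{a}\pi_{a}a\). Both problems are convex when \(Q^{1/2}\)
is taken as the variable.

\begin{algorithm}[ht]
\caption{Lazy Conditional Gradient with Inscribed Ellipsoids}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE \(L\), \(x_{1}\), \(\Phi_{0}\), \(\varepsilon\), \(K\),
  positive parameters \(\lambda\), \(M\), \(T\), \(N\)
\ENSURE a point of \(P\) and a lower bound \(B\le f^{*}\)
\STATE \(X,V\leftarrow\{x_{1}\}\), \
  \(\mathcal A\leftarrow\{\text{the constant }f(x_{1})-\Phi_{0}\}\), \
  \(W\leftarrow\R^{n}\), \ \(\Sigma\leftarrow(64\lambda)^{2}I\)
\FOR{epoch \(i=J,J-1,\dots,0\)}
  \STATE \(\eta\leftarrow16^{-i}T/\varepsilon\), \
    \(\theta\leftarrow\min\{1,2^{i}/T\}\), \
    \(\ell\leftarrow\lceil2^{-i}T/M\rceil\), \
    \(\mu\leftarrow1000\cdot2^{i/2}\lambda\)
  \STATE \(\beta\leftarrow\eta N/T\), \ \(\zeta\leftarrow\eta/\ell\)
  \REPEAT[one round]
    \REPEAT
      \STATE solve \eqref{eq:lower}, obtaining
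        \(z_{0},\varphi,\bar a\)
      \STATE \(v\leftarrow\Sep(\Sigma^{-1}(x_{1}-z_{0}),x_{1},1/2)\)
      \STATE\label{line:grow} if \(v\ne\false\) then
        \(\Sigma\leftarrow\Sigma+4(v-x_{1})(v-x_{1})^{\top}\)
    \UNTIL{\(v=\false\)}
    \STATE\label{line:accept} \(B\leftarrow\bar a(z_{0})\), \
      \(W\leftarrow\{w\mid\bar a(w)\ge B\}\)
    \STATE solve \eqref{eq:upper}, obtaining \(y_{0},\Psi_{0}\)
    \FOR{step \(t=1,\dots,\ell\)}
      \STATE \(x\leftarrow(1-\theta)y_{t-1}+\theta z_{t-1}\), \
        \(X\leftarrow X\cup\{x\}\) \COMMENT{gradient call}
      \REPEAT
        \STATE solve \eqref{eq:upper}, obtaining
          \(y_{t},c_{t},\kappa_{t},\Psi_{t}\)
        \STATE \(v\leftarrow\Sep(c_{t},y_{t},\kappa_{t}/\beta)\)
        \STATE if \(v\ne\false\) then \(V\leftarrow V\cup\{v\}\)
      \UNTIL{\(v=\false\)}
      \STATE \(a_{t}(\cdot)\leftarrow f(x)+\nabla f(x)(\cdot-x)
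        +c_{t}(y_{t}-\cdot)-2\kappa_{t}/\beta\)
      \STATE \(z_{t}\leftarrow z_{t-1}-\nabla a_{t}/(L\theta)\)
    \ENDFOR
    \STATE \(a\leftarrow\frac1\ell\sum_{t}a_{t}
      -\mu\norm{\frac1\ell\sum_{t}\nabla a_{t}}\), \
      \(\mathcal A\leftarrow\mathcal A\cup\{a\}\)
  \UNTIL{\(\Psi_{0}-\Psi_{\ell}\le\ell N/T\) and
    \(a(z_{0})<\varphi\)}
\ENDFOR
\RETURN \(y_{\ell}\), \(B\)
\end{algorithmic}
\end{algorithm}

As in the parameter-free algorithm of \citep{BPZ}, an epoch of
Algorithm~\ref{alg:main} ends when progress stops, and this lack of
progress certifies a small gap.

\begin{theorem}\label{thm:main}
There is an absolute constant \(C\ge1\) with the following property.
Suppose that
\[
  M\ge m(\lambda),\qquad
  T\ge\max\{M,\ \lambda\sqrt M/r,\ J+1\},\qquad
  N\ge T,\qquad N>H(\varepsilon).
\]
Then Algorithm~\ref{alg:main} makes at most \(CT\) gradient calls and
at most \(CKN\) weak separation calls. It returns a convex combination
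\(y\) of at most \(CN\) vertices and a number \(B\) such that
\(B\le f^{*}\le f(y)\le B+C\varepsilon\).
\end{theorem}

\begin{corollary}\label{cor:main}
Given width bounds for \(P\), one can find \(y\in P\) with
\(f(y)-f^{*}\le\varepsilon\) using
\(O(G(\varepsilon)+\log(\Phi_{0}/\varepsilon))\) gradient calls and
\(O(KH(\varepsilon)+K\log(\Phi_{0}/\varepsilon))\) weak separation
calls.
\end{corollary}
\begin{proof}
Replace \(\varepsilon\) by \(\varepsilon/C\), which multiplies \(G\) and
\(H\) by at most \(C\). Choose \(\lambda\) attaining the infimum for
\(G\) within a factor of two, and take \(M=m(\lambda)\), \(T=2G+J+1\),
and \(N=T+H\). Finally, \(G\le\frac32H\) by the inequality of arithmetic
and geometric means.
\end{proof}

The choice \(\lambda=D\) gives the third row of Table~\ref{tab:rates}.
In dimension \(n\) we have \(d_{k}=0\) for \(k\ge n\), and
\(\lambda=r\sqrt n\) gives the fourth. The rest of this section proves
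Theorem~\ref{thm:main}.

\subsection{Three lemmas on ellipsoids}

For \(w\in\R^{n}\) let \(\hat w=(w,1)\). For a random vector \(w\) on a
finite probability space define
\[
  R(w)=\min_{Q\succ0}\ \E\norm{\hat w}_{Q}+\rho(Q),
\]
and let \(\kappa(w)>0\) be the value of \(\E\norm{\hat w}_{Q}\) at the
minimizer.

To see that the minimizer exists, use Schur complements. The matrices
\(Q\succ0\) correspond to triples \(S\succ0\), \(p\in\R^{n}\), \(q>0\)
through \(\norm{\hat w}_{Q}^{2}=\norm{w-p}_{S}^{2}+q^{2}\), and the
objective becomes
\begin{equation}\label{eq:schur}
  \Bigl(\E\sqrt{\norm{w-p}_{S}^{2}+q^{2}}-\ln q-1\Bigr)
  +\tfrac12\bigl(\tr S-n-\ln\det S\bigr).
\end{equation}
The first bracket is at least \(q-\ln q-1\ge0\), and the second is also
nonnegative. Thus \(R(w)\ge0\) and the sublevel sets are compact. The
minimizer is unique by strict convexity in \(Q^{1/2}\).

\begin{lemma}\label{lem:R}
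Let \(w\) be a random vector as above.
\begin{enumerate}
\item\label{it:mono} If \(\norm{A}\le1\), then \(R(Aw)\le R(w)\).
\item\label{it:bounds} Let \(w=w_{0}+\Sigma^{1/2}\xi\), where \(w_{0}\)
  and \(\Sigma\succeq\sigma_{0}^{2}I\) are deterministic and
  \(\sigma_{0}>0\). If at most \(k\) eigenvalues of \(\Sigma\) exceed
  \(\sigma^{2}\), then
  \[
    R(w)\le\sigma_{0}\E\norm{\xi}
      +\tfrac12\ln\det(\Sigma/\sigma_{0}^{2}),
    \qquad
    \kappa(w)\le1+k+\sigma\E\norm{\xi}.
  \]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Insert \(\sqrt x=\min_{t>0}(x/t+t)/2\) into \eqref{eq:schur} and
minimize over \(S\). This gives
\[
  R(w)=\inf_{t,p,q}\ \tfrac12\E[t+q^{2}/t]-\ln q-1
  +\tfrac12\ln\det\bigl(I+\E[(w-p)(w-p)^{\top}/t]\bigr),
\]
where \(t\) ranges over positive random variables. For \(Aw\) use
\((t,Ap,q)\), and note that
\(\det(I+AYA^{\top})=\det(I+Y^{1/2}A^{\top}AY^{1/2})\le\det(I+Y)\) for
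\(Y\succeq0\).

(ii) For the first bound take \(S=\sigma_{0}^{2}\Sigma^{-1}\),
\(p=w_{0}\), and \(q=1\) in \eqref{eq:schur}. For the second, let \(Q\)
be the minimizer and put \(\omega=Q^{1/2}\hat w\). Stationarity reads
\(Q^{-1}=\Pi+\E[\hat w\hat w^{\top}/\norm{\hat w}_{Q}]\), that is,
\[
  \E[\omega\omega^{\top}/\norm{\omega}]+Q^{1/2}\Pi Q^{1/2}=I.
\]
Both summands are therefore at most \(I\). In particular,
\(\norm{Q^{1/2}\Pi}\le1\).

The vector \(w\) is within \(\sigma\norm{\xi}\) of a fixed affine
subspace of dimension at most \(k\). Hence \(\omega\) is within
\(\sigma\norm{\xi}\) of a fixed linear subspace of dimension at most
\(k+1\). Split \(\omega=\omega'+\omega''\) into its components in this
subspace and orthogonal to it. Then
\[
  \kappa(w)=\E\frac{\norm{\omega'}^{2}}{\norm{\omega}}
  +\E\frac{\norm{\omega''}^{2}}{\norm{\omega}}
  \le(k+1)+\E\norm{\omega''}\le k+1+\sigma\E\norm{\xi}.\qedhere
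\]
\end{proof}

The next lemma will show that a constraint cutting off the center of
the ellipsoid changes the value of \eqref{eq:upper} or \eqref{eq:lower}
by a constant. In it, \(s\) and \(s'\) are the slacks at the old and the
new center.

\begin{lemma}\label{lem:cut}
Let \(Q\) attain \(R(w)\), and put \(s=\norm{\hat w}_{Q}\). Suppose that
\(Q'\succ0\) and \(\delta\in\R^{n+1}\) satisfy
\(s':=s+2\delta\hat w\ge\norm{\hat w}_{Q'}\) with probability one, and
that \(2\delta\hat v\ge\norm{\hat v}_{Q'}\) for some \(v\in\R^{n}\).
Then
\[
  \E s'+\rho(Q')\ge R(w)+\tfrac19-\norm{\Pi\delta}^{2}.
\]
\end{lemma}
\begin{proof}
It suffices to find \(Q''\succ0\) with
\begin{equation}\label{eq:mid}
  \norm{\hat w}_{Q''}\le\frac{s+s'}2,\qquad
  Q''\preceq\frac{Q+Q'}2+\delta\delta^{\top},\qquad
  \det Q''\ge\frac98\sqrt{\det Q\det Q'}.
\end{equation}
Indeed, these give
\[
  2R(w)\le\E(s+s')+2\rho(Q'')
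  \le R(w)+\E s'+\rho(Q')+\norm{\Pi\delta}^{2}-\ln\tfrac98,
\]
and \(\ln\frac98\ge\frac19\). Write \(Q=F^{\top}F\) and
\(Q'=F^{\top}\Lambda^{2}F\) with \(\Lambda\) diagonal and positive.

Suppose first that some \(\Lambda_{jj}\le1/2\). Take
\(Q''=F^{\top}(\frac{I+\Lambda}2)^{2}F\). The first two conditions in
\eqref{eq:mid} follow from the triangle inequality and the convexity of
the square. Moreover,
\(\det Q''/\sqrt{\det Q\det Q'}
=\prod_{j}(1+\Lambda_{jj})^{2}/(4\Lambda_{jj})\). Every factor is at
least \(1\), and one is at least \(9/8\).

Otherwise let \(\Gamma=F^{\top}\Lambda F\) and take
\(Q''=\Gamma+\delta\delta^{\top}\). By the Cauchy--Schwarz inequality,
\[
  \norm{\hat w}_{Q''}^{2}
  \le\norm{\hat w}_{Q}\norm{\hat w}_{Q'}+(\delta\hat w)^{2}
  \le ss'+\Bigl(\frac{s'-s}2\Bigr)^{2}=\Bigl(\frac{s+s'}2\Bigr)^{2}.
\]
Also \(\Gamma\preceq(Q+Q')/2\) and
\(\det\Gamma=\sqrt{\det Q\det Q'}\). Since \(Q'\succeq\Gamma/2\), we
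have \(\delta\hat v\ge\norm{\hat v}_{\Gamma}/\sqrt8\). Hence
\(\det Q''/\det\Gamma=1+\norm{\delta}_{\Gamma^{-1}}^{2}\ge9/8\).
\end{proof}

The widths enter the analysis only through the third lemma.

\begin{lemma}\label{lem:grow}
Start with \(\Sigma=(64\lambda)^{2}I\). Repeatedly choose
\(w\in P-x_{1}\) with \(\norm{w}_{\Sigma^{-1}}\ge1/2\) and add
\(4ww^{\top}\) to \(\Sigma\). Then there are at most \(8m(\lambda)\)
updates, and at all times
\[
  \ln\det\frac{\Sigma}{(64\lambda)^{2}}\le6m(\lambda),
  \qquad\sum_{i\ge0}k_{i}\le9m(\lambda),
\]
where \(k_{i}\) is the number of eigenvalues of \(\Sigma\) exceeding
\((100\cdot2^{i/2}\lambda)^{2}\).
\end{lemma}
\begin{proof}
After \(p\) updates, let \(s_{1}\ge\dots\ge s_{p}\) be the singular
values of the matrix whose columns are the chosen vectors, padded with
zeros if necessary. For each \(k\), all columns are within \(2d_{k}\) of
one linear subspace of dimension at most \(k\). Thus
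\(\sum_{j>k}s_{j}^{2}\le4pd_{k}^{2}\), and so
\(s_{j}^{2}\le8pd_{\lfloor j/2\rfloor}^{2}/j\).

Each update at least doubles \(\det\Sigma\). Using
\(\ln(1+xy)\le\sqrt x+\ln^{+}y\), we obtain
\[
  p\ln2\le\ln\det\frac{\Sigma}{(64\lambda)^{2}}
  \le\sum_{j=1}^{p}\ln\Bigl(1+\frac{p}{128j}\cdot
    \frac{d_{\lfloor j/2\rfloor}^{2}}{\lambda^{2}}\Bigr)
  \le0.18\,p+4m(\lambda).
\]
This gives \(p\le8m(\lambda)\), and then the bound on the determinant.
An eigenvalue counted by \(k_{i}\) exceeds \(2^{i+1}(64\lambda)^{2}\).
Therefore
\(\sum_{i}k_{i}\le\log_{2}\det(\Sigma/(64\lambda)^{2})\le9m(\lambda)\).
\end{proof}

The updates in Line~\ref{line:grow} are of this kind. Indeed,
\(\norm{z_{0}-x_{1}}_{\Sigma^{-1}}\le1\) and
\((z_{0}-x_{1})^{\top}\Sigma^{-1}(v-x_{1})\ge1/2\) imply
\(\norm{v-x_{1}}_{\Sigma^{-1}}\ge1/2\).

\subsection{Progress in the upper and lower problems}

For probability distributions \(\alpha\) on \(V\) and \(\pi\) on
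\(\mathcal A\), draw \(v\sim\alpha\) and \(a\sim\pi\), and write
\[
  R_{\alpha}=R(\sqrt{\beta L}\,v),\qquad
  R_{\pi}=R(5\zeta\Sigma^{1/2}\nabla a).
\]
Define \(\kappa_{\alpha}\) and \(\kappa_{\pi}\) in the same way. These
quantities always refer to the \emph{current} values of \(\beta\),
\(\zeta\), and \(\Sigma\). None of the three ever decreases, since from
one epoch to the next \(\eta\) grows by a factor of \(16\) and \(\ell\)
by a factor between \(1\) and \(2\). By
Lemma~\ref{lem:R}\ref{it:mono}, \(R_{\alpha}\) and \(R_{\pi}\) are thus
nondecreasing in time for fixed \(\alpha\) and \(\pi\).

Both problems attain their optimum. To see this, bound \(\tau\) or
\(\varphi\) by a single constraint, and use the compactness of the
sublevel sets of \eqref{eq:schur}, together with the strong convexity of
\(u^{*}\) or the compactness of \(W\cap Z\). Lagrange multipliers exist
because the constraints hold strictly for small \(\tau\) or large
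\(\varphi\). Stationarity in \(\tau\) or \(\varphi\) shows that the
multipliers sum to one.

\begin{lemma}\label{lem:upper}
A solution of \eqref{eq:upper} has the following properties.
\begin{enumerate}
\item\label{it:kkt} \(u(y)=cy-u^{*}(c)\), \(\kappa=\kappa_{\alpha}\),
  and \(\Psi=\beta u(y)-R_{\alpha}\).
\item\label{it:dual} For every distribution \(\alpha'\) on \(V\) with
  mean \(y'\),
  \[
    \beta c(y-y')\le R_{\alpha}-R_{\alpha'},\qquad
    \Psi\le\beta u(y')-R_{\alpha'},\qquad
    u(y)\le u(y')+\kappa/\beta .
  \]
\item\label{it:gain} Adding to \(V\) a vertex \(v\) with
  \(c(y-v)\ge\kappa/\beta\) lowers \(\Psi\) by at least \(1/9\).
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The solution maximizes the Lagrangian. Hence \(c\) maximizes
\(cy-u^{*}(c)\), and \(Q\) attains \(R_{\alpha}\). The constraints in
the support of \(\alpha\) are tight, so
\(\kappa=\beta cy-\tau=\kappa_{\alpha}\). The formula for \(\Psi\)
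follows from \(R_{\alpha}=\kappa+\rho(Q)\).

(ii) Averaging the constraints with the weights \(\alpha'\) gives
\(\beta c(y'-y)+\kappa\ge0\) and
\[
  R_{\alpha'}\le\beta c(y'-y)+\kappa+\rho(Q)
  =\beta c(y'-y)+R_{\alpha}.
\]
Combine these with \(u(y')\ge u(y)+c(y'-y)\), which holds by (i).

(iii) Let \((c',\tau',Q')\) be the new solution, and put
\(\delta=\frac12(\sqrt{\beta/L}\,(c'-c),\,\tau-\tau')\). The old slack
\(\beta cv-\tau\) of the new vertex is nonpositive, so
Lemma~\ref{lem:cut} applies. It yields
\[
  \beta c'y-\tau'+\rho(Q')\ge R_{\alpha}+\frac19
  -\frac{\beta\norm{c'-c}^{2}}{4L}.
\]
By strong convexity,
\(c'y-u^{*}(c')\le u(y)-\norm{c'-c}^{2}/(2L)\). Together these give
\(\tau'-\beta u^{*}(c')-\rho(Q')\le\beta u(y)-R_{\alpha}-1/9\).
\end{proof}

For the lower problem, the difficulty is that enlarging \(Z\) could undo
the progress made so far. The halfspace \(W\) prevents this: it records
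that progress in a form that the oracle has verified for all of \(P\).

\begin{lemma}\label{lem:lower}
Throughout the algorithm, \(P\subseteq W\). Let
\(z_{0},\varphi,\pi,B\) belong to the latest execution of
Line~\ref{line:accept}.
\begin{enumerate}
\item\label{it:lkkt} At that execution, \eqref{eq:lower} has the value
  \(\zeta B+R_{\pi}\), and \(\zeta(\varphi-B)=\kappa_{\pi}\).
\item\label{it:margin} \(B+\mu\,\E_{\pi}\norm{\nabla a}\le f^{*}\).
\item\label{it:lgain} The value of \eqref{eq:lower} at the next
  execution of Line~\ref{line:accept} is at least \(\zeta B+R_{\pi}\).
  It is at least \(\zeta B+R_{\pi}+1/15\) if \(\zeta\) and \(\Sigma\)
  have not changed and the cut \(a\) added in between satisfies
  \(a(z_{0})\ge\varphi\).
\end{enumerate}
\end{lemma}
\begin{proof}
Assume inductively that \(P\subseteq W\), so that \(x_{1}\in W\cap Z\).
The solution minimizes the Lagrangian. Hence \(z_{0}\) minimizes
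\(\bar a\) over \(W\cap Z\), and \(Q\) attains \(R_{\pi}\).
Complementary slackness gives (i).

Let \(p=\Sigma^{-1}(z_{0}-x_{1})\). Since \(\Sep\) returned \(\false\),
we have \(p(w-x_{1})\le1\) for all \(w\in P\). Fix \(w\in P\) and
\(0<t<1\), and let \(w'=x_{1}+t(w-x_{1})\in P\). If \(z_{0}\) is on the
boundary of \(Z\), then \(p\) is an outer normal there and
\(p(w'-z_{0})\le t-1<0\). So, whether or not \(z_{0}\) is on the
boundary, an initial part of the segment from \(z_{0}\) to \(w'\) lies
in \(W\cap Z\). This implies \(\bar a(w')\ge B\). Letting \(t\to1\)
shows that the new \(W\) contains \(P\).

(ii) By convexity and the answer \(\false\) at the end of step \(t\),
we have \(a_{t}\le f\) on \(P\). As \(\mu\) never increases, every cut
satisfies \(a+\mu\norm{\nabla a}\le f\) on \(P\). Average this at a
minimizer of \(f\) over \(P\), where \(\bar a\ge B\).

(iii) Let \((z',\varphi',Q')\) be the later solution. It satisfies
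\(\bar a(z')\ge B\) for the old aggregate \(\bar a\), since \(z'\in W\).
With \(s'=\zeta(\varphi'-a(z'))\) we get
\[
  \zeta\varphi'+\rho(Q')\ge\zeta B+\E_{\pi}s'+\rho(Q')
  \ge\zeta B+R_{\pi}.
\]
Under the additional assumptions, Lemma~\ref{lem:cut} applies with
\[
  \delta=\bigl(\Sigma^{-1/2}(z_{0}-z')/10,\
  \zeta(\varphi'-\varphi)/2\bigr).
\]
Since \(z_{0},z'\in Z\), we have \(\norm{\Pi\delta}\le1/5\). The last
inequality therefore improves by \(1/9-1/25\ge1/15\).
\end{proof}

Acceleration links the two problems. If \(\Psi\) drops little during a
round, then the new cut is high at \(z_{0}\).

\begin{lemma}\label{lem:round}
At the end of a round, with
\(\bar\kappa=\max_{1\le t\le\ell}\kappa_{t}\),
\[
  u(y_{\ell})\le a(z_{0})
  +\frac{\Psi_{0}-\Psi_{\ell}}{\beta\theta\ell}
  +\frac{3\bar\kappa}{\beta}+\frac{L\theta\mu^{2}}{2\ell}.
\]
\end{lemma}
\begin{proof}
The index \(t\) refers to the last solution of \eqref{eq:upper} in step
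\(t\). Let \(U_{t}\) be the value of \(u(y_{t})\) at the time of that
solution, and likewise for \(t=0\). Note that
\(\nabla a_{t}=\nabla f(x)-c_{t}\). By
Lemma~\ref{lem:upper}\ref{it:kkt} and the definition of \(u^{*}\),
\begin{align*}
  U_{t}&\le f(x)+c_{t}(y_{t}-x)-\frac{\norm{\nabla a_{t}}^{2}}{2L}\\
  &\le(1-\theta)\bigl[U_{t-1}+c_{t}(y_{t}-y_{t-1})\bigr]
   +\theta\Bigl[a_{t}(z_{t-1})+\frac{2\kappa_{t}}\beta\Bigr]
   -\frac{\norm{\nabla a_{t}}^{2}}{2L}.
\end{align*}
The second line uses \(x=(1-\theta)y_{t-1}+\theta z_{t-1}\) and
\(f(x)+\nabla f(x)(y_{t-1}-x)\le f(y_{t-1})\le U_{t-1}\).

By Lemma~\ref{lem:upper}\ref{it:kkt} and~\ref{it:dual}, we have
\(\Psi_{t}\le\Psi_{t-1}\), and the first bracket is at most
\(U_{t}+(\Psi_{t-1}-\Psi_{t})/\beta\). Rearranging, dividing by
\(\theta\), and using the update rule for \(z_{t}\), we obtain
\[
  U_{t}\le a_{t}(z_{0})+\frac{\Psi_{t-1}-\Psi_{t}}{\beta\theta}
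  +\frac{2\bar\kappa}{\beta}
  +\frac{L\theta}{2}\bigl(\norm{z_{t-1}-z_{0}}^{2}
    -\norm{z_{t}-z_{0}}^{2}\bigr).
\]
Lemma~\ref{lem:upper}\ref{it:dual} also gives
\(u(y_{\ell})\le U_{t}+\bar\kappa/\beta\) for every \(t\). Now average
over \(t\). The mean of the \(a_{t}(z_{0})\) is
\(a(z_{0})+\mu\norm{\nabla a}\). Since
\(z_{\ell}-z_{0}=-\ell\nabla a/(L\theta)\), the mean of the last terms
is \(-\ell\norm{\nabla a}^{2}/(2L\theta)\). The claim follows from
\(\mu\norm{\nabla a}-\ell\norm{\nabla a}^{2}/(2L\theta)
\le L\theta\mu^{2}/(2\ell)\).
\end{proof}

\subsection{Counting gradients and oracle calls}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let \(\alpha\) and \(U=u(y)\) be taken from the latest solution of
\eqref{eq:upper}, and let \(\pi\) and \(B\) be taken from the latest
execution of Line~\ref{line:accept}. Initially, let \(\alpha\) and
\(\pi\) be the point masses on the only vertex and the only cut, with
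\(U=f(x_{1})\) and \(B=f(x_{1})-\Phi_{0}\).
Lemma~\ref{lem:lower}\ref{it:margin} and the first claim of
Lemma~\ref{lem:lower}\ref{it:lgain} hold for these initial values too,
with the same proofs. At all times \(B\le f^{*}\le f(y)\le U\).

\emph{Bounds from the widths.}
By Lemma~\ref{lem:grow}, the matrix \(\Sigma\) is updated at most \(8M\)
times. Let \(k_{i}\) be the eigenvalue counts for its last value. They
dominate the counts for all earlier values, and
\(\sum_{i}k_{i}\le9M\). In epoch \(i\), apply
Lemma~\ref{lem:R}\ref{it:bounds} with \(\xi=5\zeta\nabla a\),
\(\sigma_{0}=64\lambda\le\mu/10\), and \(\sigma=\mu/10\). Together with
Lemma~\ref{lem:lower}\ref{it:margin} this gives
\begin{equation}\label{eq:pi}
  R_{\pi}\le\zeta(f^{*}-B)+3M,\qquad
  \kappa_{\pi}\le1+k_{i}+\tfrac12\zeta(f^{*}-B).
\end{equation}

Next choose \(\lambda'\) with
\(m(\lambda')+\lambda'^{2}/r^{2}\le N\). Run the process of
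Lemma~\ref{lem:grow} for \(\lambda'\) until no update is possible. This
yields a matrix \(\Sigma'\) with \(\norm{v-x_{1}}_{\Sigma'^{-1}}\le1\)
for all \(v\in P\), whose eigenvalue counts satisfy
\(\sum_{i}k_{i}'\le9N\). In epoch \(i\) we have
\(\lambda'\sqrt{\beta L}=4^{-i}\sqrt N\lambda'/r\le4^{-i}N\). Apply
Lemma~\ref{lem:R}\ref{it:bounds} to \(\Sigma'\), with
\(\norm{\xi}\le\sqrt{\beta L}\), \(\sigma_{0}=64\lambda'\), and
\(\sigma=100\cdot2^{i/2}\lambda'\). For every distribution \(\alpha\) on
vertices we get
\begin{equation}\label{eq:alpha}
  R_{\alpha}\le67N,\qquad
  \kappa_{\alpha}\le1+k_{i}'+100\cdot2^{-i}N.
\end{equation}

\emph{The gap at the end of an epoch.}
The last round of epoch \(i\) has \(\Psi_{0}-\Psi_{\ell}\le\ell N/T\)
and \(a(z_{0})<\varphi=B+\kappa_{\pi}/\zeta\). Multiply the inequality
of Lemma~\ref{lem:round} by \(\eta=\beta T/N=\ell\zeta\) to obtain
\[
  \eta(U-B)\le\ell\kappa_{\pi}+\frac1\theta+\frac{3T\bar\kappa}{N}
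  +\frac{\eta L\theta\mu^{2}}{2\ell}.
\]
Since \(\theta\le2^{i}/T\) and \(\ell\ge2^{-i}T/M\), the last term is at
most \(10^{6}\,2^{-i}\lambda^{2}M/(r^{2}T)\le10^{6}\,2^{-i}T\). By
\eqref{eq:pi},
\(\ell\kappa_{\pi}\le\ell(1+k_{i})+\frac12\eta(U-B)\). Write
\(\ell_{i}\) for the value of \(\ell\) in epoch \(i\). With
\eqref{eq:alpha} we conclude that \(\eta(U-B)\le2E_{i}\), where
\[
  E_{i}=\ell_{i}(1+k_{i})+(1+2^{-i}T)
  +\frac{3T}{N}\bigl(1+k_{i}'+100\cdot2^{-i}N\bigr)
  +10^{6}\,2^{-i}T.
\]
We have \(\ell_{i}\le2T/M\) and
\(\sum_{i=0}^{J}\ell_{i}\le2T/M+J+1\le3T\). Using \(J+1\le T\le N\) and
the bounds on \(\sum k_{i}\) and \(\sum k_{i}'\), we find
\begin{equation}\label{eq:sum}
  \sum_{i=0}^{J}E_{i}=O(T).
\end{equation}
In particular, at the end of epoch \(0\), where \(\eta=T/\varepsilon\),
we have \(U-B=O(\varepsilon)\). This is the claimed accuracy.

\emph{The potential.}
Consider
\[
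  \mathcal E=\eta(U-B)-\frac TNR_{\alpha}-\ell R_{\pi}
  =\frac TN(\beta U-R_{\alpha})-\ell(\zeta B+R_{\pi}).
\]
Initially \(\mathcal E\le16^{-J}T\Phi_{0}/\varepsilon\le T\). By
\eqref{eq:pi} and \eqref{eq:alpha}, at all times
\[
  \mathcal E\ge\eta(U-f^{*})-67T-3M\ell\ge-73T.
\]

Within an epoch, \(\mathcal E\) never increases. For a new solution of
\eqref{eq:upper} this follows from Lemma~\ref{lem:upper}\ref{it:dual}
and the monotonicity of \(u\). For Line~\ref{line:accept} it follows
from Lemma~\ref{lem:lower}\ref{it:lkkt} and~\ref{it:lgain}. For an
update of \(\Sigma\) it follows from the monotonicity of \(R_{\pi}\).

When the parameters change after epoch \(i\), the nonnegative
quantities \(R_{\alpha}\), \(R_{\pi}\), and \(\ell\) do not decrease.
Hence \(\mathcal E\) increases by at most
\(15\eta(U-B)\le30E_{i}\). By \eqref{eq:sum}, all decreases of
\(\mathcal E\) add up to \(O(T)\).

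\emph{Gradient calls.}
Apart from the call at \(x_{1}\), there are \(\ell\) gradient calls per
round. The last rounds of the epochs account for at most \(3T\) of them.
Rounds followed by an update of \(\Sigma\) before the next execution of
Line~\ref{line:accept} account for at most \(8M\cdot2T/M=16T\).

Every other round has \(\Psi_{0}-\Psi_{\ell}>\ell N/T\) or
\(a(z_{0})\ge\varphi\). In the first case, \(\mathcal E\) drops by at
least \(\ell\) during the steps of the round. In the second case, it
drops by at least \(\ell/15\) at the next execution of
Line~\ref{line:accept}, by Lemma~\ref{lem:lower}\ref{it:lgain}. So these
rounds account for \(O(T)\) gradient calls as well.

\emph{Oracle calls.}
By Lemma~\ref{lem:upper}\ref{it:gain}, every insertion into \(V\) lowers
\(\mathcal E\) by at least \(T/(9N)\). There are therefore \(O(N)\)
insertions. Every other call to \(\Sep\) either updates \(\Sigma\) or
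returns \(\false\), and the latter happens once per round and once per
step. Thus the algorithm terminates after \(O(N+M+T)=O(N)\) calls to
\(\Sep\). Lemma~\ref{lem:sep} completes the proof.
\end{proof}

\section{Lazy Conditional Gradient for Unknown Widths}
\label{sec:free}

Algorithm~\ref{alg:main} never uses the approximating subspaces, but its
parameters depend on the widths. Since it certifies its own error, a
doubling scheme removes this dependence. The gradient bound then has
\(H\) in place of \(G\).

\begin{theorem}\label{thm:free}
Let \(H\) be formed from the Kolmogorov widths of \(P\). Given only
\(L\), \(x_{1}\), \(\Phi_{0}\), \(\varepsilon\), and \(K\), one can find
\(y\in P\) with \(f(y)-f^{*}\le\varepsilon\) using \(O(t)\) gradient
calls and \(O(Kt)\) weak separation calls, where
\(t=H(\varepsilon)+\log(\Phi_{0}/\varepsilon)\).
\end{theorem}
\begin{proof}
Define \(r\) and \(J\) for the target \(\varepsilon/C\). For
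\(T=J+1,2(J+1),4(J+1),\dots\), run Algorithm~\ref{alg:main} with this
target, \(M=N=T\), and \(\lambda=r\sqrt T\). Abort a run when it exceeds
\(CT\) gradient calls or \(CKT\) oracle calls. Stop when a run returns
\(y\) and \(B\) with \(f(y)-B\le\varepsilon\). The answer is then
correct, because Lemma~\ref{lem:lower} gives \(B\le f^{*}\) for all
values of the parameters.

Once \(T>H(\varepsilon/C)\), some \(\lambda'\) satisfies
\(m(\lambda')+\lambda'^{2}/r^{2}\le T\). Then \(\lambda'\le\lambda\),
and so \(m(\lambda)\le m(\lambda')\le M\). All assumptions of
Theorem~\ref{thm:main} hold, and the run succeeds. The costs of the runs
form a geometric series.
\end{proof}

\begin{remark}[Convex sequences]
Let \(P\) be the convex hull of the vectors
\(v_{j}=n^{-3/2}(\max\{i-j,0\})_{i=1}^{n}\), \(0\le j\le n\). This is a
set of increasing convex sequences, as used in shape-constrained
regression. For \(1\le k\le n\), choose \(k+1\) indices, including \(0\)
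and \(n\), with gaps at most \(2n/k\). Interpolating between neighboring
chosen vectors reproduces each \(v_{j}\) except in at most \(2n/k\)
coordinates, where the error is at most \(n^{-3/2}\cdot2n/k\). Thus
\(d_{k}\le(2/k)^{3/2}\), and also \(d_{0}\le1\). It follows that
\(H(\varepsilon)=O(1+(L/\varepsilon)^{1/4})\), uniformly in \(n\). For
fixed \(K\) and \(\Phi_{0}=O(L)\), the error after \(t\) gradients and
oracle calls is \(O(L/t^{4})\), where \eqref{eq:BPZ} gives \(O(L/t)\).
\end{remark}

\section{Lower Bounds}\label{sec:lower}

Fix \(L\), \(\varepsilon\), and a sequence
\(d_{0}\ge d_{1}\ge\dots\ge0\). An \emph{instance} consists of a convex
\(L\)-smooth function on some \(\R^{n}\), a polytope with these width
bounds, and a start vertex with error at most \(\Phi_{0}=Ld_{0}^{2}\).
We grant the algorithm an exact linear optimization oracle, with
arbitrary tie-breaking. One call to it answers a weak separation query,
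so the bounds below apply to Oracle~\ref{ora:sep} for every \(K\). Put
\[
  g=\min_{k\ge0}\Bigl\{k+\sqrt{k+1}\,\frac{d_{k}}r\Bigr\},\qquad
  h=\min_{k\ge0}\Bigl\{k+\frac{d_{k}^{2}}{r^{2}}\Bigr\}.
\]

Placing Nesterov's hard instance in a ball contained in \(P\) would give
only the order \(\min_{k}\{k+d_{k}/r\}\) for gradients. We gain the
factor \(\sqrt{k+1}\) because \(P\) is hidden. It only has to contain one
path to the minimizer, and a path has much smaller widths than a ball.

\begin{theorem}\label{thm:lower}
Suppose that a deterministic algorithm returns an
\(\varepsilon\)-optimal point of \(P\) on every instance, using at most
\(T\) gradient calls and at most \(N\) linear optimization calls, where
\(T\) and \(N\) are integers. Then \(T\ge\lfloor g/5\rfloor\) and
\(N\ge\lfloor h/5\rfloor\).
\end{theorem}
\begin{proof}
In both parts the dimension is taken large enough in terms of \(T\),
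\(N\), and the number \(q\) below.

\emph{Gradient calls.}
Suppose that \(T<q:=\lfloor g/5\rfloor\), and let \(b=4r\sqrt q\). For
orthonormal vectors \(e_{1},\dots,e_{q}\) to be chosen, define
\[
  f(x)=\frac L8\Bigl((b-e_{1}x)^{2}
    +\sum_{j=1}^{q-1}(e_{j}x-e_{j+1}x)^{2}\Bigr),
  \qquad p_{j}=b(e_{1}+\dots+e_{j}).
\]
Let \(P\) be the convex hull of \(p_{0}=0,p_{1},\dots,p_{q}\), with start
vertex \(p_{0}\). The function \(f\) is convex and \(L\)-smooth, and
\(f^{*}=f(p_{q})=0\).

We check the width bounds. For \(k\ge q\) there is nothing to show. For
\(k<q\) there are \(k+1\) indices such that every
\(j\in\{0,\dots,q\}\) is within \(q/(k+1)\) of one of them. Since
\(\norm{p_{i}-p_{j}}=b\sqrt{\lvert i-j\rvert}\), every point of \(P\) is
within \(4rq/\sqrt{k+1}\) of the affine hull of the corresponding
vertices. This distance is at most \(d_{k}\), because
\(\sqrt{k+1}\,d_{k}/r\ge g-k\ge4q\). In particular \(b\le d_{0}\), and
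so \(f(p_{0})\le\Phi_{0}\).

Choose \(e_{t}\) when the \(t\)-th gradient call is made, orthogonal to
all query points and linear objectives submitted so far, including the
current point. Choose the remaining vectors after the algorithm stops,
orthogonal also to its output \(y\). Then the answer to the \(t\)-th
gradient call depends only on \(e_{1},\dots,e_{t}\). A linear objective
\(c\) submitted after \(t\) gradient calls satisfies \(cp_{j}=cp_{t}\)
for all \(j\ge t\), so the best of \(p_{0},\dots,p_{t}\) is a correct
answer.

As \(T<q\), we have \(e_{q}y=0\). The \(q\) differences that are squared
in \(f(y)\) therefore add up to \(b\). Hence
\(f(y)\ge Lb^{2}/(8q)=2\varepsilon\), a contradiction.

\emph{Linear optimization calls.}
This part is the simplex argument of \citep{Jaggi,Lan}. Suppose that
\(N<q:=\lfloor h/5\rfloor\), and let \(b=2r\sqrt q\) and
\(f(x)=L\norm{x}^{2}/2\). The start vertex is \(be_{0}\) for a unit
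vector \(e_{0}\). At the \(t\)-th call, choose a unit vector \(e_{t}\)
orthogonal to \(e_{0},\dots,e_{t-1}\) and to the first \(t\) objectives.
Answer with the best of \(be_{0},\dots,be_{t}\).

Let \(P'\) be the convex hull of the at most \(q\) points \(be_{t}\), and
let \(P\) be the convex hull of \(P'\) and \(0\). All answers are correct
for both polytopes. Both have dimension at most \(q\) and lie within
\(b\) of the origin. Moreover \(b\le d_{q-1}\), because
\(d_{q-1}^{2}/r^{2}\ge h-q\ge4q\). So both define instances, and the
output \(y\) must lie in \(P'\). Then
\(f(y)\ge Lb^{2}/(2q)=2\varepsilon\), while the minimum over \(P\) is
\(0\). This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:tight}
Let \(K\) be fixed and \(\chi=Ld_{0}^{2}/\varepsilon\ge1\). On the
instances above, Corollary~\ref{cor:main} uses
\(O((1+g)(1+\ln\chi))\) gradient calls and \(O((1+h)(1+\ln\chi))\)
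oracle calls. If \(d_{k}=d_{0}(k+1)^{-s}\) for a fixed \(s\ge0\), then as
\(\chi\to\infty\) the optimal deterministic complexities are
\[
  \Theta\bigl(\chi^{\min\{1/2,\,1/(2s+1)\}}\bigr)
  \text{ gradient calls}
  \quad\text{and}\quad
  \Theta\bigl(\chi^{1/(2s+1)}\bigr)\text{ oracle calls},
\]
and Algorithm~\ref{alg:main} attains both in the same run.
\end{corollary}
\begin{proof}
For \(\lambda=\max\{d_{k},r\}\) we have
\(m(\lambda)\le(k+1)(1+\ln\chi)\). Inserting this into \eqref{eq:GH} and
minimizing over \(k\) gives \(G\le2(1+g)(1+\ln\chi)\) and
\(H\le2(1+h)(1+\ln\chi)\).

For polynomial decay, let \(p=\chi^{1/(2s+1)}\) and
\(\lambda=d_{0}p^{-s}\). Then \(\lambda^{2}/r^{2}=p\) and
\(m(\lambda)=1+s\sum_{j\ge1}\ln^{+}(p/j)\le1+sp\). Hence \(G\) and \(H\)
are \(O(p)\). The choice \(\lambda=d_{0}\) gives
\(G\le1+\sqrt\chi\). Conversely, distinguishing \(j\ge p\) from \(j<p\),
\[
  1+g=\min_{j\ge1}\{j+j^{1/2-s}\sqrt\chi\}\ge\min\{\sqrt\chi,p\},
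  \qquad
  1+h=\min_{j\ge1}\{j+j^{-2s}\chi\}\ge p.\qedhere
\]
\end{proof}

\section{Final Remarks}\label{sec:final}

Corollary~\ref{cor:tight} exhibits a threshold at \(s=1/2\). Below it,
a thinner region saves oracle calls but no gradients. Above it, the two
complexities coincide, and Theorem~\ref{thm:free} attains both without
knowing the widths. The upper bounds do not use that \(P\) has finitely
many vertices, so they hold for all compact convex sets.

The improvement has costs. The basic algorithm of \citep{BPZ} needs only
bounded curvature on \(P\), and its parameter-free version does not need
the value of the curvature. We require Euclidean smoothness on
\(\R^{n}\) with a known constant. That version also receives only
logarithmically many negative oracle answers, whereas we may receive
\(O(T)\). Finally, we assume exact solutions of the convex programs
\eqref{eq:upper} and \eqref{eq:lower}, and our constants are large. We
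have run no experiments and make no claim about running time.

We leave open whether the gradient bound can be attained with
evaluations only at points of \(P\), whether randomization helps, and how
to close the logarithmic gap for general sequences of widths.

\begin{thebibliography}{99}

\bibitem{survey}
G.~Braun, A.~Carderera, C.~W. Combettes, H.~Hassani, A.~Karbasi,
A.~Mokhtari, and S.~Pokutta.
Conditional gradient methods. arXiv:2211.14103, 2022.

\bibitem{BCG}
G.~Braun, S.~Pokutta, D.~Tu, and S.~Wright.
Blended conditional gradients: the unconditioning of conditional
gradients. arXiv:1805.07311, 2018.

\bibitem{BPZ}
G.~Braun, S.~Pokutta, and D.~Zink.
Lazifying conditional gradient algorithms. arXiv:1610.05120, 2016.

\bibitem{CCG}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile.
A second-order perceptron algorithm.
\emph{SIAM Journal on Computing}, 34, 2005.

\bibitem{DCP}
M.~Dredze, K.~Crammer, and F.~Pereira.
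Confidence-weighted linear classification. In \emph{ICML}, 2008.

\bibitem{FW}
M.~Frank and P.~Wolfe.
An algorithm for quadratic programming.
\emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem{HWP}
J.~Halbey, K.~Welzel, and S.~Pokutta.
Logarithmic oracle complexity for convex minimization with linear
oracles. arXiv:2612.41315.

\bibitem{Jaggi}
M.~Jaggi.
Revisiting Frank--Wolfe: projection-free sparse convex optimization.
In \emph{ICML}, 2013.

\bibitem{LJ}
S.~Lacoste-Julien and M.~Jaggi.
On the global linear convergence of Frank--Wolfe optimization variants.
In \emph{NIPS}, 2015.

\bibitem{Lan}
G.~Lan.
The complexity of large-scale convex programming under a linear
optimization oracle. arXiv:1309.5550, 2013.

\bibitem{LPZZ}
G.~Lan, S.~Pokutta, Y.~Zhou, and D.~Zink.
Conditional accelerated lazy stochastic gradient descent.
arXiv:1703.05840, 2017.

\bibitem{LZ}
G.~Lan and Y.~Zhou.
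Conditional gradient sliding for convex optimization.
\emph{SIAM Journal on Optimization}, 26, 2016.

\bibitem{Lewis}
D.~R. Lewis.
Finite dimensional subspaces of \(L_{p}\).
\emph{Studia Mathematica}, 63, 1978.

\bibitem{LS}
Y.~Li and J.~W. Siegel.
Entropy-based convergence rates of greedy algorithms.
arXiv:2304.13332, 2023.

\bibitem{NY}
A.~S. Nemirovski and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{Nesterov}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{SX}
J.~W. Siegel and J.~Xu.
Optimal convergence rates for the orthogonal greedy algorithm.
arXiv:2106.15000, 2021.

\bibitem{TKE}
S.~P. Tarasov, L.~G. Khachiyan, and I.~I. Erlikh.
The method of inscribed ellipsoids.
\emph{Soviet Mathematics Doklady}, 37, 1988.

\bibitem{THG}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur.
Smooth strongly convex interpolation and exact worst-case performance of
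first-order methods. \emph{Mathematical Programming}, 161, 2017.

\bibitem{Vij}
S.~Vijaykumar.
Frank Wolfe meets metric entropy. arXiv:2205.08634, 2022.

\bibitem{T4}
The optimal \(T^{-4}\) rate for linear-oracle optimization over strongly
convex sets. Preprint, arXiv:2612.16902, 2026.

\end{thebibliography}
\end{document}
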